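\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\K{\mathbb{K}}
\def\E{\mathbb{E}}
\def\al{\alpha}
\def\om{\omega}
\def\ee{\varepsilon}
\def\hT{\widehat T}
\def\WY{$\mathrm{W}^*_{\Y}$}
\def\BY{$\mathrm{B}_{\Y}$}
\def\ECY{$\mathrm{EC}_{\Y}$}

\begin{document}

\title[Average-Cost MDPs in Markov Environments]
{Average-Cost MDPs in Markov Environments: Sufficient Conditions for Optimality Equations without Ergodicity or Stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
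This paper deals with average-cost Markov decision processes on Borel spaces whose state consists of a controlled variable and an uncontrolled Markov environment. The environment need not be ergodic or have an invariant measure, and the data are only measurable in it. We assume weak or setwise continuity in the other variables and a geometric drift condition, and we impose boundedness and equicontinuity on discounted values only in the controlled variable, uniformly in the environment. If the level sets of the drift function are totally bounded, then the optimality equation, with a gain depending on the environment, has a Borel solution on the whole state space. It yields a deterministic policy that is optimal from every state, and whose $N$-step cost exceeds the minimal one by an amount bounded in $N$. Without equicontinuity, an optimality inequality and the same estimates hold outside a null set for each initial law of the environment, and the null set cannot be removed. As an application, $(s,S)$ policies are optimal for Lipschitz convex holding and backorder costs and every demand process satisfying two uniform conditional moment bounds.
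\end{abstract}

\maketitle

\section{Introduction}

This paper proves the average-cost optimality equation (ACOE) and the existence of deterministic optimal policies for a class of Markov decision processes (MDPs) in which the optimal average cost may depend on the initial state and the usual relative value functions may be unbounded in the discount factor. As in Feinberg, Kasyanov, and Paliichuk~\cite{FKP}, a deterministic policy is a nonrandomized stationary one.

Bather~\cite{Ba} obtained the ACOE for communicating finite-state MDPs, and Ross~\cite{Ro} did so for general states when the discounted relative value functions are uniformly bounded and equicontinuous. Sennott~\cite{Se} and Sch\"al~\cite{Sch} showed that pointwise boundedness, known as Assumption~B, gives the average-cost optimality inequality (ACOI). The equation itself may then fail~\cite{CC}. Noncompact action sets were treated in \cite{HL,FKZ,FK}, and the ACOE was derived under several forms of equicontinuity in \cite{HLL,FL,FKL}. In \cite{FKP} such conditions are imposed along one sequence of discount factors.

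All these conditions compare the discounted values at all states with a single number. This is restrictive when a part of the state is exogenous, such as a demand history, a price, or a posterior distribution of an unknown parameter. Assumption~B then becomes an assumption on a process that the decision-maker cannot influence, and it can fail even if there is nothing to control. Accordingly, the average-cost results of Beyer and Sethi~\cite{BS} and Avci et al.~\cite{AGN} for inventories with Markov-modulated demand assume an irreducible or ergodic modulating chain.

It is natural to compare the values only at states with the same environment. If the environment is countable, as for nonstationary MDPs (see Guo et al.~\cite{GHZ}), a diagonal argument over its states is available. If it is uncountable, there may be no sequence of discount factors along which these relative values converge, even for a controlled variable with two values; see Example~\ref{ex:noconv}. Thus the limit from which the ACOE is obtained in \cite{FKP} need not exist. Stochastic fixed point theorems such as that of Babaei et al.~\cite{BEP} do not apply either, since they use a measure-preserving environment and strict monotonicity, and they hold almost everywhere.

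Our main result, Theorem~\ref{thm:main}, shows that the ACOE nevertheless has a Borel solution at every state. The kernel of the environment is arbitrary. Besides the usual continuity conditions in the other variables, the theorem assumes a drift condition with totally bounded level sets, and boundedness and equicontinuity in the controlled variable, uniformly in the environment. Theorem~\ref{thm:ae} drops equicontinuity and total boundedness at the price of a null set, and Example~\ref{ex:sharp} shows that this price is necessary. Corollary~\ref{cor:finite} extends the aperiodic case of Bather's theorem to arbitrary environments, and Corollary~\ref{cor:inv} treats inventory control. Because of the drift condition, our theorems do not contain those of \cite{FKP}, whose optimality inequalities need only pointwise bounds.

The proof of Theorem~\ref{thm:main} averages limit points separately at each state of the environment, restarts the dynamic programming iteration from the average, and repeats this until the sets of limit points shrink to single points. The scheme is adapted from fixed point theory in spaces with uniform normal structure; see Casini and Maluta~\cite{CM} and Lim and Xu~\cite{LX}. A related use of Chebyshev centers for cocycles of isometries appears in \cite{CNP}. Here the construction must preserve Borel measurability, allow unbounded functions, and deal with an operator that need not preserve equicontinuity.

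\section{Preliminaries}

Let $\Omega$, $\Y$, and $\A$ be nonempty Borel subsets of Polish spaces. The state space is $\X=\Omega\times\Y$ and the action space is $\A$. In a state $x=(\om,y)$, we call $\om$ the \emph{environment} and $y$ the \emph{controlled variable}. The one-step cost $c:\X\times\A\to[0,+\infty]$ is Borel, and the actions in $A(x):=\{a:c(x,a)<+\infty\}$ are called admissible. The transition probability is
\[
q(d\om'dy'|\om,y,a)=Q(d\om'|\om)\,p(dy'|\om,\om',y,a),
\]
where $Q$ and $p$ are Borel stochastic kernels. So the environment is a Markov chain with kernel $Q$ under every policy. The standard model is the case of a one-point set $\Omega$.

Policies may be randomized and history-dependent. For a policy $\pi$, set
\[
v^\pi_{N,\al}(x):=\E_x^\pi\sum_{t=0}^{N-1}\al^tc(x_t,a_t),\qquad
w^\pi(x):=\limsup_{N\to\infty}\frac1Nv^\pi_{N,1}(x),
\]
and $v_\al^\pi:=v^\pi_{\infty,\al}$ for $\al\in[0,1)$. The infima over all policies are $v_{N,\al}$, $w$, and $v_\al$. A policy is average-cost optimal if $w^\pi(x)=w(x)$ for all $x$.

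The classical conditions are stated in terms of $m_\al:=\inf_xv_\al(x)$. Let $\inf_xw(x)<+\infty$. Assumption~B of \cite{Sch} requires $\sup_\al[v_\al(x)-m_\al]<+\infty$ for each $x$, and Assumption~\underline{B} of \cite{FKZ} requires this only for the lower limit as $\al\uparrow1$. In \cite{FKZ,FK,FKP} the weaker assumption gives an inequality with the constant $\overline w:=\limsup_{\al\uparrow1}(1-\al)m_\al$, and the stronger one gives the ACOI with $\underline w:=\liminf_{\al\uparrow1}(1-\al)m_\al$. We first note that these constants always coincide.

\begin{proposition}
The function $\al\mapsto(1-\al)m_\al$ is nondecreasing. Hence $\underline w=\overline w$.
\end{proposition}

\begin{proof}
For $\al<\beta<1$ we have $\beta^k=\al^k+(\beta-\al)\sum_{t=1}^k\beta^{t-1}\al^{k-t}$. Therefore
\[
v^\pi_\beta(x)=v_\al^\pi(x)+(\beta-\al)\sum_{t\ge1}\beta^{t-1}\E_x^\pi\sum_{j\ge0}\al^jc(x_{t+j},a_{t+j})
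\ge\Big(1+\frac{\beta-\al}{1-\beta}\Big)m_\al=\frac{1-\al}{1-\beta}\,m_\al.\qedhere
\]
\end{proof}

Thus the choice of discount factors does not affect the classical gain. This is no longer so when $m_\al$ is replaced with a function of $\om$, as it is below.

A function is inf-compact if all its sublevel sets are compact. A function on $\Y\times\A$ is $\K$-inf-compact if it is inf-compact on $\mathcal K\times\A$ for each compact $\mathcal K\subset\Y$. We use one of the following two assumptions. For a one-point $\Omega$, the first is Assumption~W* of \cite{FKZ}.

\medskip\noindent
\textbf{Assumption \WY.} (i) For each $\om$, the function $c(\om,\cdot,\cdot)$ is $\K$-inf-compact on $\Y\times\A$; (ii) for all $\om,\om'$, the kernel $p(\,\cdot\,|\om,\om',y,a)$ is weakly continuous in $(y,a)$.

\medskip\noindent
\textbf{Assumption S*} (\cite{HL,FK})\textbf{.} For each $x$, (i) $c(x,\cdot)$ is inf-compact; (ii) $q(\,\cdot\,|x,a)$ is setwise continuous in $a$.

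\medskip
Write $Pf(x,a):=\int f\,dq(\,\cdot\,|x,a)$ and $Qf(\om):=\int f\,dQ(\,\cdot\,|\om)$.

\medskip\noindent
\textbf{Assumption L.} There are a Borel function $W:\X\to[1,+\infty)$ and constants $\gamma\in(0,1)$ and $b\ge0$ such that
\[
\inf_ac(x,a)\le W(x),\qquad PW(x,a)\le\gamma W(x)+b,\qquad x\in\X,\ a\in A(x).
\]

\noindent
\textbf{Assumption \BY.} There are discount factors $\al_n\uparrow1$ and Borel functions $m_n:\Omega\to\R$ such that the functions $u_n(\om,y):=v_{\al_n}(\om,y)-m_n(\om)$ satisfy $0\le u_n\le W$.

\medskip\noindent
\textbf{Assumption \ECY.} The function $W$ depends only on $y$, and there is a continuous pseudometric $d$ on $\Y$ for which (i) $W$ and all the functions $u_n(\om,\cdot)$ are $1$-Lipschitz; (ii) the sets $Y_r:=\{y:W(y)\le r\}$, $r\in\R$, are totally bounded.

\medskip
If $\inf_ac(\cdot,a)$ is bounded, Assumption~L holds with any sufficiently large constant $W$. Given Assumption~\BY, Assumption~\ECY\ holds if $W$ is a continuous inf-compact function of $y$ and the family $\{u_n(\om,\cdot):n\ge1,\ \om\in\Omega\}$ is equicontinuous. Indeed, one can take
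\[
d(y,y')=|W(y)-W(y')|+\sup_{n,\om}|u_n(\om,y)-u_n(\om,y')|.
\]

Put $b':=b/(1-\gamma)$ and $\ee_n:=1-\al_n$. If only admissible actions are used before time $t$, then
\begin{equation}\label{eq:drift}
\E_x^\pi W(x_t)\le\gamma^tW(x)+b'.
\end{equation}
A Borel function $f$ on $\X$ is called \emph{dominated} if $|f|\le CW$ for a constant $C$. Functions on $\Omega$ are also regarded as functions on $\X$. For a dominated $f$, let
\[
Tf(x):=\inf_{a\in A(x)}[c(x,a)+Pf(x,a)].
\]
If $\rho$ is a dominated function on $\Omega$, then $R_\al\rho:=\sum_{t\ge0}\al^tQ^t\rho$ is dominated by \eqref{eq:drift}, and
\begin{equation}\label{eq:shift}
T(f+\rho)=Tf+Q\rho.
\end{equation}
Let $\mathcal L$ be the class of nonnegative dominated functions on $\X$. When we work under Assumption~\WY, its members are also required to be lower semi-continuous in $y$. The following facts are standard; cf.~\cite{FKZ,FK}.

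\begin{lemma}\label{lem:std}
Let Assumption~L and either Assumption~\WY\ or S* hold.
\begin{itemize}
\item[(i)] If $f\in\mathcal L$, then $Tf\in\mathcal L$, and a deterministic policy attains the infimum defining $Tf$.
\item[(ii)] If $f_k\uparrow f$ in $\mathcal L$, then $Tf_k\uparrow Tf$.
\item[(iii)] $v_{N,1}=T^N0$. The iterates of $f\mapsto T(\al f)$ starting from $0$ increase to $v_\al\in\mathcal L$, the equation $v_\al=T(\al v_\al)$ holds, and there is a deterministic $\al$-discount optimal policy.
\end{itemize}
\end{lemma}

\begin{proof}
Under Assumption~S*, $Pf$ is lower semi-continuous in $a$. Under Assumption~\WY, it is lower semi-continuous in $(y,a)$ by the portmanteau theorem and Fatou's lemma. In both cases $c+Pf$ is Borel and inf-compact in $a$. By the Arsenin--Kunugui theorem \cite[18.18]{Ke}, a Borel set with compact sections has a Borel projection and a Borel selector. Applying this to $\{c+Pf\le\lambda\}$ and then to $\{c+Pf=Tf\}$ shows that $Tf$ is Borel and gives the policy. Under Assumption~\WY, $c+Pf$ is $\K$-inf-compact in $(y,a)$, so its minimum is lower semi-continuous in $y$ by \cite{FKZ13}.

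For (ii), the nonempty compact sets $\{a:c(x,a)+Pf_k(x,a)\le\lim_jTf_j(x)\}$ decrease and so have a common point. Statement (iii) follows from (i) and (ii) by backward induction. Here $v_\al\le(W+b')/(1-\al)$, as is seen from a policy minimizing the one-step cost.
\end{proof}

\section{Main Results}

In the optimality equation below, the constant gain is replaced with a function of the environment.

\begin{theorem}\label{thm:main}
Let either Assumption~\WY\ or S* hold, and let Assumptions~L, \BY, and \ECY\ hold. Then there are a bounded Borel function $\rho:\Omega\to\R$, a function $u\in\mathcal L$, and a deterministic policy $\phi$ such that, for all $x=(\om,y)\in\X$,
\begin{equation}\label{eq:ACOE}
\rho(\om)+u(x)=c(x,\phi(x))+Pu(x,\phi(x))=\min_{a\in A(x)}[c(x,a)+Pu(x,a)].
\end{equation}
There is a constant $C$ such that every deterministic policy $\phi$ satisfying \eqref{eq:ACOE} also satisfies
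\begin{equation}\label{eq:regret}
\sum_{t=0}^{N-1}Q^t\rho(\om)-CW(x)\le v_{N,1}(x)\le v^\phi_{N,1}(x)\le\sum_{t=0}^{N-1}Q^t\rho(\om)+CW(x)
\end{equation}
for all $N$ and $x$. In particular, $\phi$ is average-cost optimal, and
\begin{equation}\label{eq:value}
w(x)=w^\phi(x)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}Q^t\rho(\om).
\end{equation}
\end{theorem}

The next theorem does not use Assumption~\ECY, and it allows $W$ to depend on $\om$. As in \cite{FKL,FKP}, a sequence $\{f_n\}$ of functions on $\Y$ is \emph{lower semi-equicontinuous} if for all $y$ and $\ee>0$ there is a neighborhood of $y$ on which $f_n>f_n(y)-\ee$ for all $n$.

\begin{theorem}\label{thm:ae}
Let either Assumption~\WY\ or S* hold, and let Assumptions~L and \BY\ hold. For each probability measure $\nu$ on $\Omega$ there is a Borel set $\Omega_0$, with $\nu(\Omega_0)=1$ and $Q(\Omega_0|\om)=1$ for $\om\in\Omega_0$, such that the following statements hold for the MDP restricted to $\Omega_0\times\Y$.
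\begin{itemize}
\item[(i)] There are a dominated function $\rho$ on $\Omega_0$, a function $u\in\mathcal L$, and a deterministic policy $\phi$ satisfying \eqref{eq:regret}, \eqref{eq:value}, and the ACOI
\begin{equation}\label{eq:ACOI}
c(x,\phi(x))+Pu(x,\phi(x))\le\rho(\om)+u(x).
\end{equation}
\item[(ii)] If Assumption~S* holds, or if $\{u_n(\om,\cdot)\}_n$ is lower semi-equicontinuous for each $\om$, then $u$ and $\phi$ can be chosen to satisfy ACOE~\eqref{eq:ACOE}.
\end{itemize}
\end{theorem}

For a countable $\Omega$, a measure $\nu$ charging every point gives $\Omega_0=\Omega$. The following example shows why Theorem~\ref{thm:main} cannot be proved by passing to a convergent subsequence of $\{u_n\}$.

\begin{example}\label{ex:noconv}
Let the environment be the left shift on the space of binary sequences $\om=(\om_0,\om_1,\ldots)$. There is one action, $y\in\{0,1\}$ never changes, and $c(\om,y)=1+y(\om_0-\om_1)$. Then
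\[
v_\al(\om,1)-v_\al(\om,0)=\om_0-(1-\al)\sum_{t\ge0}\al^t\om_{t+1}\in[-1,1].
\]
The assumptions of Theorem~\ref{thm:main} hold with $W=2$. However, for every sequence $\al_n\uparrow1$, this difference diverges at a point $\om$ made of sufficiently long alternating runs of zeros and ones. \hfill$\square$
\end{example}

Both theorems follow from the next lemma. It says that it is enough to replace the functions $m_n$ with the discounted sums of a single function $\rho$.

\begin{lemma}\label{lem:red}
Let the assumptions of Theorem~\ref{thm:ae} hold. Suppose that, for a dominated function $\rho$ on $\Omega$ and a constant $C_0>0$, the functions $g_n:=v_{\al_n}-R_{\al_n}\rho$ satisfy
\begin{equation}\label{eq:star}
-C_0-C_0\ee_nW\le g_n\le C_0W,\qquad n\ge1.
\end{equation}
Then statements (i) and (ii) of Theorem~\ref{thm:ae} hold with this $\rho$ and with $\Omega_0=\Omega$. Moreover, \eqref{eq:regret} holds for every deterministic policy satisfying \eqref{eq:ACOI}.
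\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $g_n+\rho=T(\al_ng_n)$. Since $|g_n|\le2C_0W$ and $PW\le(1+b)W$ for admissible actions,
\begin{equation}\label{eq:approx}
|Tg_n-g_n-\rho|\le C_1\ee_nW,\qquad C_1:=2C_0(1+b).
\end{equation}
In particular, $g_n+\rho\le c+Pg_n+C_1\ee_nW$ for admissible actions. Let $v^\pi_{N,1}(x)<+\infty$. Summing this inequality along $\pi$ and using \eqref{eq:drift} gives
\[
g_n(x)+\sum_{t<N}Q^t\rho(\om)\le v^\pi_{N,1}(x)+(C_0+NC_1\ee_n)(W(x)+b').
\]
Letting $n\to\infty$ proves the first inequality in \eqref{eq:regret}.

Set $f_0:=0$ and $f_{k+1}:=\max\{0,Tf_k-\rho\}$. This is a nondecreasing sequence in $\mathcal L$. By \eqref{eq:star}, \eqref{eq:approx}, and induction on $k$,
\[
f_k\le g_n+C_0+D_k\ee_nW\quad\text{for all }n,
\]
where $D_0:=C_0$ and $D_{k+1}:=C_1+(1+b)D_k$. Letting $n\to\infty$ gives $f_k\le2C_0W$. Thus $u:=\lim_kf_k\in\mathcal L$, and $Tu\le\rho+u$ by Lemma~\ref{lem:std}(ii). A policy $\phi$ attaining $Tu$ satisfies \eqref{eq:ACOI}. Iteration of \eqref{eq:ACOI} gives
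\begin{equation}\label{eq:upper}
v^\phi_{N,1}\le\sum_{t<N}Q^t\rho+u.
\end{equation}
This completes the proof of \eqref{eq:regret}, and \eqref{eq:value} follows.

For (ii), let $h_0:=C_0+\limsup_ng_n$, so that $0\le h_0\le2C_0W$. The difference $g_n-u_n$ does not depend on $y$. Hence either condition in (ii) implies $h_0\in\mathcal L$. By \eqref{eq:approx} and Fatou's lemma with the majorant $C_0W$, we have $h_0+\rho\le Th_0$. Therefore the functions
\begin{equation}\label{eq:iter}
h_{k+1}:=Th_k-\rho
\end{equation}
form a nondecreasing sequence in $\mathcal L$. By \eqref{eq:shift} and \eqref{eq:upper},
\[
h_k(x)=T^kh_0(x)-\sum_{t<k}Q^t\rho(\om)\le u(x)+\E_x^\phi h_0(x_k)\le u(x)+2C_0(W(x)+b').
\]
So $h:=\lim_kh_k\in\mathcal L$ and $\rho+h=Th$. It remains to replace $u$ with $h$, and $\phi$ with a policy attaining $Th$.
\end{proof}

In both proofs below we use the functions $\rho_n:=m_n-\al_nQm_n$. They are well defined because $-W\le m_n\le v_{\al_n}$. By \eqref{eq:shift} and Assumption~L,
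\begin{equation}\label{eq:un}
u_n+\rho_n=T(\al_nu_n),\qquad|\rho_n|\le(2+b)W.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Fix $j\ge n$ and write $\beta=\al_n$. By \eqref{eq:un}, $T(\beta u_j)\le u_j+\rho_j$. Iterating this along a policy attaining $T(\beta u_j)$ gives $v_\beta\le u_j+R_\beta\rho_j$. Also, $u_j+\rho_j\le c+\beta Pu_j+\ee_nPW$ for admissible actions. Iterating this along a $\beta$-discount optimal policy gives
\[
u_j+R_\beta\rho_j\le v_\beta+\ee_n\sum_{t\ge0}\beta^t(\gamma^{t+1}W+b').
\]
Hence
\begin{equation}\label{eq:affine}
-b'-\frac{\ee_nW}{1-\gamma}\le v_{\al_n}-R_{\al_n}\rho_j\le W,\qquad j\ge n.
\end{equation}
These inequalities remain true for convex combinations of the functions $\rho_j$, $j\ge n$.

Let $\bar\rho:=1+\sup_j|\rho_j|$ and $\mu:=\sum_{t\ge0}2^{-t-1}\nu Q^t$. The sequence $\rho_j/\bar\rho$ is bounded in $L^2(\mu)$. By weak compactness and Mazur's lemma, there are finite convex combinations $\tilde\rho_k$ of $\{\rho_j:j\ge k\}$ that converge on a Borel set $\Omega_1$ with $\mu(\Omega_1)=1$. Let $\rho$ be the limit and
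\[
\Omega_0:=\{\om:Q^t(\Omega_1|\om)=1\text{ for all }t\ge0\}.
\]
Then $\Omega_0\subset\Omega_1$, $\nu(\Omega_0)=1$, and $Q(\Omega_0|\om)=1$ on $\Omega_0$. Since $\bar\rho$ is dominated, $R_{\al_n}\tilde\rho_k\to R_{\al_n}\rho$ on $\Omega_0$ as $k\to\infty$. Thus \eqref{eq:affine} implies \eqref{eq:star} on $\Omega_0\times\Y$, and Lemma~\ref{lem:red} applies to the restricted MDP.
\end{proof}

No reference measure is available for Theorem~\ref{thm:main}, and $\rho$ has to be constructed in a different way.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y_0\in\Y$ and a countable dense set $Y^\circ\subset\Y$. Lipschitz constants refer to $d$. For $f:\Y\to\R$ and $s\ge0$, define
\[
[f]_s:=\sup_{y,y'}\{f(y)-f(y')-sW(y)-sW(y')\}=\sup(f-sW)-\inf(f+sW).
\]
This quantity does not change if $f$ changes sign or a constant is added to it. It is nonincreasing in $s$ and lower semi-continuous in $f$ under pointwise convergence. The oscillation of $f$ is $[f]_0=\sup_{s>0}[f]_s$, and
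\begin{equation}\label{eq:subadd}
[\lambda f+\lambda'f']_{\lambda s+\lambda's'}\le\lambda[f]_s+\lambda'[f']_{s'},\qquad\lambda,\lambda'>0.
\end{equation}
For a function $f$ on $\X$, the symbol $[f]_s$ denotes the function $\om\mapsto[f(\om,\cdot)]_s$.

Let $f$ and $g$ be dominated and continuous in $y$, and let $[f-g]_s$ be bounded above on $\Omega$. Then
\begin{equation}\label{eq:T}
[Tf-Tg]_{\gamma s}\le Q[f-g]_s+2bs.
\end{equation}
Indeed, $\kappa^+:=\sup_y(f-g-sW)$ and $\kappa^-:=\inf_y(f-g+sW)$ are Borel functions of $\om$, because $y$ can be restricted to $Y^\circ$. Taking $y=y_0$ bounds $\kappa^+$ below and $\kappa^-$ above. Their difference is bounded above, so both are bounded. Assumption~L now gives
\[
Q\kappa^--s(\gamma W+b)\le Tf-Tg\le Q\kappa^++s(\gamma W+b),
\]
which implies \eqref{eq:T}. Next, \eqref{eq:un} gives $0\le Tu_n-u_n-\rho_n\le\tau_nW$ with $\tau_n:=(1+b)\ee_n\to0$. Therefore
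\begin{equation}\label{eq:asym}
[Tu_n-u_n]_{\tau_n}\le0.
\end{equation}

\medskip\noindent
\emph{Step 1. A class of functions of finite diameter.}
Let
\[
\Delta(s):=\limsup_{j,n\to\infty}\ \sup_\om\,[u_j-u_n]_s(\om),\qquad\gamma':=(1+\gamma)/2.
\]
Since $|u_j-u_n|\le W$, we have $\Delta(1)\le0$. By \eqref{eq:subadd}--\eqref{eq:asym}, $\Delta(\gamma's)\le\Delta(s)+2bs$ for $s>0$. Hence $\Delta(s)\le2b/(1-\gamma')=4b'$ for all $s>0$. Put $M:=4b'+1$ and $\Lambda:=2M+2$. For each $s>0$ there is $n(s)$ such that
\begin{equation}\label{eq:pair}
[u_j-u_n]_s\le M\quad\text{on }\Omega,\qquad j,n\ge n(s).
\end{equation}

Let $\mathcal F$ be the set of $\Lambda$-Lipschitz functions on $\Y$ vanishing at $y_0$. With pointwise convergence, it is a compact metrizable space. Convergence in $\mathcal F$ is uniform on each totally bounded set $Y_r$. By considering separately the pairs $(y,y')$ inside and outside $Y_r\times Y_r$, we see that
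\begin{equation}\label{eq:local}
[f]_0\le2M\le sr\ \text{ and }\ |f|\le\ee\text{ on }Y_r\quad\Longrightarrow\quad[f]_s\le2\ee.
\end{equation}
Define the convex sets
\[
\mathcal C(\om):=\Big\{f\in\mathcal F:\ \limsup_n\,[f-u_n(\om,\cdot)]_s\le M\text{ for all }s>0\Big\}.
\]
By \eqref{eq:subadd}, $[f-f']_0\le2M$ for $f,f'\in\mathcal C(\om)$. If $f_k\in\mathcal C(\om)$ and $f_k\to f$, then $[f-f_k]_0\le2M$, and \eqref{eq:local} gives $\limsup_k[f-f_k]_s\le0$ for each $s>0$. By \eqref{eq:subadd}, $f\in\mathcal C(\om)$. So $\mathcal C(\om)$ is compact.

For $s>0$, the map $(f,f')\mapsto[f-f']_s$ is continuous on $\mathcal C(\om)^2$. Indeed, pairs outside $Y_r\times Y_r$ contribute at most $2M-sr$ to the supremum, while $(y_0,y_0)$ contributes $-2sW(y_0)$. Thus the supremum can be restricted to $Y_r\times Y_r$ for a fixed large $r$.

Let $\mathcal H$ be the set of Borel functions $h$ on $\X$ with $h(\om,\cdot)\in\mathcal C(\om)$ for all $\om$. Since they are continuous in $y$, we identify them with Borel maps from $\Omega$ to $\mathcal F$.

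We need a selection fact. Let $Z(\om)$ be the set of limit points of a sequence of Borel maps $f_k:\Omega\to\mathcal F$. For a closed $F\subset\mathcal F$, the set
\[
\{\om:Z(\om)\cap F\ne\emptyset\}=\{\om:\liminf_k\operatorname{dist}(f_k(\om),F)=0\}
\]
is Borel. The Kuratowski--Ryll-Nardzewski theorem \cite[12.13]{Ke} therefore gives a Borel selector of $Z(\om)$ that takes a value in $F$ whenever $Z(\om)$ meets $F$.

In particular, there is a Borel function $h_*$ such that $h_*(\om,\cdot)$ is a limit point of the sequence $u_n(\om,\cdot)-u_n(\om,y_0)$ for every $\om$. It is $1$-Lipschitz in $y$, and $-W(y_0)\le h_*\le W$. By \eqref{eq:pair}, $[h_*-u_n]_s\le M$ for $n\ge n(s)$, so $h_*\in\mathcal H$. Each $h\in\mathcal H$ satisfies $|h-h_*|\le2M$. Thus $h$ is dominated and bounded below, and $Th$ is Borel by Lemma~\ref{lem:std}. Also, $[h-u_n]_s\le3M$ for $n\ge n(s)$.

\medskip\noindent
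\emph{Step 2. An operator on $\mathcal H$.}
Let $h\in\mathcal H$. By \eqref{eq:T}, \eqref{eq:asym}, and Fatou's lemma, $\limsup_n[Th-u_n]_s\le M+2bs$ for $s>0$. The left side is nonincreasing in $s$, so
\begin{equation}\label{eq:Th}
\limsup_n\,[Th-u_n]_s\le M,\qquad s>0.
\end{equation}
Passing, for each $\om$, to a subsequence that defines $h_*(\om,\cdot)$, we get $[Th-h_*]_0\le M$. Hence each function $f=Th(\om,\cdot)$ satisfies
\begin{equation}\label{eq:coarse}
|f(y)-f(y')|\le M+d(y,y'),\qquad y,y'\in\Y.
\end{equation}

For a function $f$ satisfying \eqref{eq:coarse}, consider the Lipschitz envelope
\[
\Gamma f(y):=\inf_{y'\in Y^\circ}[f(y')+\Lambda d(y,y')].
\]
It is $\Lambda$-Lipschitz, $|\Gamma f-f|\le M$, and $\Gamma f=f$ if $f$ is $1$-Lipschitz. If $d(y,y')>1$, the expression in brackets exceeds $f(y)+M+1$. So the infimum can be restricted to $d(y,y')\le1$, where $W(y')\le W(y)+1$. Consequently, if $f$ and $f'$ satisfy \eqref{eq:coarse}, $\kappa\in\R$, and $s\ge0$, then
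\begin{equation}\label{eq:Gamma}
f\le f'+\kappa+sW\quad\Longrightarrow\quad\Gamma f\le\Gamma f'+\kappa+s(W+1).
\end{equation}
In particular, $[\Gamma f-\Gamma f']_s\le[f-f']_s+2s$.

Let $\Gamma$ act in the variable $y$, and define
\[
\hT h(\om,y):=\Gamma Th(\om,y)-\Gamma Th(\om,y_0).
\]
This function is Borel. Since $\Gamma u_n=u_n$, \eqref{eq:Th} gives $\limsup_n[\hT h-u_n]_s\le M+2s$, and monotonicity in $s$ again removes the term $2s$. Thus $\hT$ maps $\mathcal H$ into itself. With $b_1:=2b+2$, \eqref{eq:T} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:hT}
[\hT g-\hT h]_{\gamma s}\le Q[g-h]_s+b_1s,\qquad g,h\in\mathcal H,\ s\ge0.
\end{equation}

\medskip\noindent
\emph{Step 3. Shrinking the sets of limit points.}
For $h\in\mathcal H$, let $Z_h(\om)\subset\mathcal C(\om)$ be the set of limit points of $\{\hT^kh(\om,\cdot)\}_k$. For $g\in\mathcal H$ and $s\ge0$, put
\[
r_s(g,h):=\sup_\om\ \sup_{f\in Z_h(\om)}[g(\om,\cdot)-f]_s,\qquad\delta(h):=r_0(h,h)\in[0,2M].
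\]
For $s>0$, the continuity proved in Step~1 shows that the inner supremum equals $\limsup_k[g-\hT^kh]_s(\om)$. Hence \eqref{eq:hT} and Fatou's lemma imply
\begin{equation}\label{eq:rad}
r_{\gamma s}(\hT g,h)\le r_s(g,h)+b_1s.
\end{equation}
Letting $s\downarrow0$ shows that \eqref{eq:rad} also holds for $s=0$. Thus $r_0(\hT^kh,h)\le\delta(h)$ for all $k$, and therefore
\begin{equation}\label{eq:diam}
[f-f']_0\le\delta(h)\ \text{ for }f,f'\in Z_h(\om),\qquad[\hT h-h]_0\le2\delta(h).
\end{equation}

\emph{Claim.} For each $\eta>0$ there is an integer $J=J(\eta)$ with the following property. If $\delta(h)\ge\eta$, then there is $h'\in\mathcal H$ such that $h'(\om,\cdot)$ belongs to the convex hull of $Z_h(\om)$ for all $\om$, and
\[
\delta(h')\le\delta(h)-\frac{\eta}{2J}.
\]

To prove this, let $s:=\eta(1-\gamma)/(4b_1)$ and choose $r\ge2M/s$. Cover the compact space $\mathcal F$ with closed sets $F_1,\ldots,F_J$ such that two functions from the same set differ by at most $\eta/8$ on $Y_r$. The cover does not depend on $h$ or $\om$. Let $f_i$ be a Borel selector of $Z_h(\om)$ that takes a value in $F_i$ whenever this is possible, and set
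\[
h':=\frac1J\sum_{i=1}^Jf_i\in\mathcal H.
\]
Let $f\in Z_h(\om)$, and choose $i$ with $f\in F_i$. Then $[f_i(\om)-f]_s\le\eta/4$ by \eqref{eq:local}. For the other indices $j$, we have $[f_j(\om)-f]_0\le\delta(h)$ by \eqref{eq:diam}. So \eqref{eq:subadd} gives
\[
r_{s/J}(h',h)\le\frac{(J-1)\delta(h)+\eta/4}{J}\le\delta(h)-\frac{3\eta}{4J}.
\]
Applying \eqref{eq:rad} $k$ times, we obtain
\[
r_{\gamma^ks/J}(\hT^kh',h)\le\delta(h)-\frac{3\eta}{4J}+\frac{b_1s}{(1-\gamma)J}=\delta(h)-\frac{\eta}{2J}.
\]
The index $\gamma^ks/J$ tends to $0$. By monotonicity in the index and lower semi-continuity,
\[
[f'-f]_0\le\delta(h)-\frac{\eta}{2J},\qquad f'\in Z_{h'}(\om),\ f\in Z_h(\om).
\]
Averaging over $f=f_1(\om),\ldots,f_J(\om)$ gives the same bound for $[f'-h'(\om,\cdot)]_0$. This proves the claim.

\medskip\noindent
\emph{Step 4. A fixed point.}
Start with $h_1:=h_*$. If $\delta(h_j)=0$, then $h_j$ is a fixed point of $\hT$ by \eqref{eq:diam}. Otherwise, obtain $h_{j+1}$ from $h_j$ by the claim, with the largest $\eta\in\{1,1/2,1/3,\ldots\}$ not exceeding $\delta(h_j)$. Each $\eta$ is used finitely many times. So, if the process does not stop, then $\delta(h_j)\downarrow0$.

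Fix $j$ and consider $\mathcal H_j:=\{g\in\mathcal H:r_0(g,h_j)\le\delta(h_j)\}$. This set contains $h_j$, and it is invariant under $\hT$ by \eqref{eq:rad}. It is defined by requiring $g(\om,\cdot)$ to lie in a closed convex subset of $\mathcal F$ for each $\om$. If $h_k\in\mathcal H_j$, that subset contains $Z_{h_k}(\om)$ and its convex hull, so $h_{k+1}\in\mathcal H_j$. Hence
\[
[h_k-h_j]_0\le2\delta(h_j),\qquad k\ge j.
\]
All these functions vanish at $y_0$, so they converge uniformly on $\X$ to a function $h\in\mathcal H$. By \eqref{eq:hT} with $s=0$, $\hT h_j\to\hT h$ uniformly. Now \eqref{eq:diam} gives $\hT h=h$. In other words,
\begin{equation}\label{eq:fix}
h+\rho=\Gamma Th,\qquad\text{where }\rho(\om):=\Gamma Th(\om,y_0).
\end{equation}
The function $\rho$ is Borel. It is bounded because $Th$ is dominated and $|\Gamma Th-Th|\le M$.

\medskip\noindent
\emph{Step 5. Removing the envelope.}
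We verify \eqref{eq:star} for this $\rho$. Fix $n$, and let $g_n=v_{\al_n}-R_{\al_n}\rho$. The function $T(\al_ng_n)=g_n+\rho$ is $1$-Lipschitz in $y$, so
\begin{equation}\label{eq:gfix}
g_n+\rho=\Gamma T(\al_ng_n).
\end{equation}
Choose $C_2$ with $|h|\le C_2W$. Suppose that $|g_n-h|\le\kappa+sW$ for constants $\kappa,s\ge0$; such constants exist because $g_n$ is dominated. Then $|\al_ng_n-h|\le\al_n\kappa+s'W$, where $s':=s+\ee_nC_2$. Apply $T$ and then $\Gamma$. By Assumption~L, \eqref{eq:Gamma}, \eqref{eq:fix}, and \eqref{eq:gfix},
\[
|g_n-h|\le\al_n\kappa+(b+1)s'+\gamma s'W.
\]
Thus the pair $(\kappa,s)$ can be replaced with $(\al_n\kappa+(b+1)s',\gamma s')$. When this is repeated, $s'$ tends to $\ee_nC_2/(1-\gamma)$, and so $\kappa$ tends to $(b+1)C_2/(1-\gamma)$. Therefore
\[
|g_n-h|\le\frac{C_2(b+1+W)}{1-\gamma}\qquad\text{for all }n.
\]
The function $g_n-u_n$ depends only on $\om$. Taking $y=y_0$ shows that it is bounded uniformly in $\om$ and $n$. Since $0\le u_n\le W$, \eqref{eq:star} holds. The functions $u_n(\om,\cdot)$ are equicontinuous, so Lemma~\ref{lem:red} gives \eqref{eq:ACOE}--\eqref{eq:value}.
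\end{proof}

The next example shows that the null set in Theorem~\ref{thm:ae} cannot be removed. It satisfies all the assumptions of Theorem~\ref{thm:main} except \ECY(ii), and no Borel function $\rho$ satisfies \eqref{eq:regret} at all states. It is built from an almost additive sequence. For approximation of such sequences by Birkhoff sums up to $o(N)$, and for the question of bounded error in a topological setting, see Cuneo~\cite{Cu}.

\begin{example}\label{ex:sharp}
We define finite sets $\Sigma_n$ of real functions on $I_n:=\{0,\ldots,\ell_n-1\}$, and functions $f_n\in\Sigma_n$, with the following properties. An $n$-block is a set $j\ell_n+I_n$, and it is identified with $I_n$ by translation.
\begin{itemize}
\item[(a)] The difference of two functions from $\Sigma_n$ has oscillation at most $2$.
\item[(b)] If $n'\ge n$, the restrictions of the functions from $\Sigma_{n'}$ to any $n$-block of $I_{n'}$ are, up to additive constants, exactly the functions from $\Sigma_n$.
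\end{itemize}
Let $\ell_0=1$, $\Sigma_0=\{0\}$, and $\ell_{n+1}=2|\Sigma_n|\ell_n$. Choose $f_{n+1}$ so that, up to constants, each member of $\Sigma_n$ appears on two $n$-blocks. Choose the constants so that $f_{n+1}$ has zero increments between adjacent $n$-blocks. The set $\Sigma_{n+1}$ consists of the functions $f_{n+1}+\chi$, where $\chi$ vanishes outside one $n$-block. On this block, $\chi$ is either a constant from $\{-1,0,1\}$, or it is $f-f_{n+1}$ for some $f\in\Sigma_n$, shifted so that its range is centered at $0$.

By (a) for $n$, $|\chi|\le1$. Property (b) is immediate. If $\chi$ and $\chi'$ are supported on different blocks, then $|\chi-\chi'|\le1$. If they are supported on the same block, then on it $\chi-\chi'$ has oscillation at most $2$ and absolute value at most $2$. In both cases (a) holds for $n+1$.

Consider the odometer of sequences $\om=(\om_n)$ with $\om_n\in I_n$ and $\om_{n+1}\equiv\om_n\pmod{\ell_n}$, with the homeomorphism $\theta\om=(\om_n+1\bmod\ell_n)_n$. Let $\Omega$ be the Polish space obtained by deleting the two-sided orbit of $0$. For $\om\in\Omega$ we have $\ell_n-\om_n\to\infty$. Put
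\[
F_N(\om):=f_n(\om_n+N)-f_n(\om_n),
\]
where $n$ is the least index with $\om_n+N<\ell_n$. Then $F_N$ is continuous and $F_0=F_1=0$. By (a) and (b), for every $n$ with $\om_n+N<\ell_n$,
\begin{equation}\label{eq:F}
|f(\om_n+N)-f(\om_n)-F_N(\om)|\le2,\qquad f\in\Sigma_n.
\end{equation}
Hence $|F_{j+N}-F_j-F_N\circ\theta^j|\le6$.

Let $\Y=\{0,1,\ldots\}$, and let there be one action. The state $(\om,y)$ moves to $(\theta\om,y+1)$ at the cost
\[
c(\om,y)=6+F_{y+1}(\theta^{-y}\om)-F_y(\theta^{-y}\om)\in[0,12].
\]
The sums telescope, so $v_{N,1}(\om,0)=6N+F_N(\om)$ and $|v_{N,1}(\om,y)-v_{N,1}(\om,0)|\le6$. The same bound holds for $v_\al=(1-\al)\sum_{N\ge1}\al^{N-1}v_{N,1}$. Thus Assumptions~\WY, S*, L, \BY, and \ECY(i) hold with $W=12$ and with $d(y,y')=12$ for $y\ne y'$.

Suppose that a Borel function $\rho$ satisfies \eqref{eq:regret} everywhere. Then the sums $\Phi_N:=\sum_{t<N}(\rho\circ\theta^t-6)$ satisfy $|\Phi_N-F_N|\le C$ for a constant $C$. A Borel function has a continuous restriction to a dense $G_\delta$ set \cite[8.38]{Ke}. So there is a $\theta$-invariant dense $G_\delta$ set $\Omega'$ to which all $\Phi_N$ have continuous restrictions. We prove the following statement for $k=0,1,\ldots$:
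\begin{quote}
There are $n$ and $f\in\Sigma_n$ such that, for each $\om\in\Omega'$ with $\om_n=0$, the function $N\mapsto\Phi_N(\om)-f(N)$ has oscillation at least $k/2$ on $I_n$.
\end{quote}
This is a contradiction, because by \eqref{eq:F} the oscillation is at most $2C+4$.

The case $k=0$ is trivial. Given $n$ and $f$ for $k$, take $\om^*\in\Omega'$ with $\om^*_{n+1}=0$. Since $\Phi_{j+N}=\Phi_j+\Phi_N\circ\theta^j$, the function $\Phi_N(\om^*)-f_{n+1}(N)$ has oscillation at least $k/2$ on each of the two $n$-blocks carrying $f$. So its maximum on one of these blocks exceeds its minimum on the other by at least $k/2$. Subtract $1$ from $f_{n+1}$ on the former block. This gives $f'\in\Sigma_{n+1}$ such that $\Phi_N(\om^*)-f'(N)$ has oscillation at least $k/2+1$ on $I_{n+1}$.

By continuity, there is $n'>n$ such that this oscillation is at least $(k+1)/2$ for all $\om\in\Omega'$ with $\om_{n'}=j:=\om^*_{n'}$. By (b), some $f''\in\Sigma_{n'}$ equals $f'$, up to a constant, on the $(n+1)$-block starting at $j$. If $\om_{n'}=0$, then $(\theta^j\om)_{n'}=j$. Hence the statement holds for $k+1$ with $n'$ and $f''$.

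In particular, ACOE~\eqref{eq:ACOE} has no Borel solution on $\X$ with a bounded $u$, since such a solution would imply \eqref{eq:regret}. \hfill$\square$
\end{example}

We conclude with two classes of models in which the assumptions of Theorem~\ref{thm:main} follow from the data. In the first one, mixing is required only for some policy, and optimal policies need not mix.

\begin{corollary}\label{cor:finite}
Let $\Y$ be finite and Assumption~S* hold. Let the sets $A(x)$ be nonempty and $c\le\bar c<+\infty$ for admissible actions. Suppose that there are $N\ge1$ and $\ee>0$ such that, for each $x=(\om,y)$, some policy $\pi$ using admissible actions satisfies
\[
P_x^\pi\{x_N\in B\times\{y'\}\}\ge\ee\,Q^N(B|\om)
\]
for all $y'\in\Y$ and all Borel $B\subset\Omega$. Then the conclusions of Theorem~\ref{thm:main} hold with a constant $W$.
\end{corollary}

\begin{proof}
Fix $\al$. Let $m(\om):=\min_yv_\al(\om,y)$ and $\sigma:=\sup_{\X}(v_\al-m)<+\infty$. Since $c\ge0$, we have $m\ge\al^NQ^Nm$. Under $\pi$, the function $v_\al-m$ vanishes at $x_N$ with probability at least $\ee$. Therefore
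\[
v_\al(x)\le N\bar c+\al^NQ^Nm(\om)+(1-\ee)\sigma,
\]
and so $\sigma\le N\bar c/\ee$. Assumptions~L, \BY, and \ECY\ now hold with a large constant $W$ and a multiple of the discrete metric.
\end{proof}

Now consider periodic-review inventory control with backorders. At the inventory level $y\in\R$ one chooses an order-up-to level $a\ge y$. The next level is $a-D$, where the demand $D=D(\om,\om')\ge0$ is a Borel function of the transition of the environment. Write $\E_\om$ for integration with respect to $Q(d\om'|\om)$. The one-step cost is
\[
K\mathbf 1\{a>y\}+\kappa(a-y)+L(\om,a),\qquad L(\om,a):=\E_\om H(a-D).
\]
Here $K,\kappa\ge0$, and $H\ge0$ is a convex Lipschitz function with $H(z)\to+\infty$ as $|z|\to\infty$. Every observed demand process that is not affected by the orders has this form: let $\om$ be the history of demands. A sufficient statistic, such as a posterior distribution, can be used instead.

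\begin{corollary}\label{cor:inv}
For this inventory problem, suppose that
\[
\bar D:=\sup_\om\E_\om D<+\infty\qquad\text{and}\qquad\gamma:=\sup_\om\E_\om e^{-D}<1.
\]
Then there are Borel functions $s(\om)\le S(\om)$ such that the policy $\phi$, which orders up to $S(\om)$ if $y<s(\om)$ and does not order otherwise, satisfies
\[
\sup_N\,[v^\phi_{N,1}(x)-v_{N,1}(x)]<+\infty\qquad\text{for all }x.
\]
In particular, $\phi$ is average-cost optimal.
\end{corollary}

\begin{proof}
We use $K$-convexity, due to Scarf~\cite{Sca}, and a priori bounds of the type given by Veinott~\cite{Ve}; see also \cite{SC}. A function $G$ is $K$-convex if $G((1-t)y+tz)\le(1-t)G(y)+t(G(z)+K)$ for $y\le z$ and $t\in[0,1]$. Suppose that $G$ is also continuous and tends to $+\infty$ at $\pm\infty$. Let $S$ be its least minimizer, and let $s$ be the least point with $G(s)\le K+G(S)$. Scarf's lemma states that
\begin{equation}\label{eq:scarf}
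\min\Big\{G(y),\,K+\inf_{a\ge y}G(a)\Big\}
\end{equation}
is $K$-convex in $y$, and that the $(s,S)$ rule attains this minimum.

First let $\kappa=0$. If $\lambda$ is the Lipschitz constant of $H$, then $L(\om,\cdot)$ is convex and $\lambda$-Lipschitz, and $|L-H|\le\lambda\bar D$. Hence there are constants $z_0<z_1<0<z_2$ such that, for all $\om$, the function $L(\om,\cdot)$ is nonincreasing on $(-\infty,z_1]$ and
\[
L(\om,z_0)\ge L(\om,z_1)+K,\qquad L(\om,z_2)>L(\om,0)+K.
\]
Restrict the actions to $A(\om,y)=[y,\max\{y,z_2\}]$, and let $T$ be the operator of the restricted MDP. This MDP satisfies Assumption~\WY. It also satisfies Assumption~L with $W(y)=W_0(1+e^y)$ for each sufficiently large $W_0$, because $\E_\om e^{a-D}\le\gamma e^y+e^{z_2}$ for admissible $a$.

Put $B:=\lambda e^{-z_0}/(1-\gamma)$. Let $\mathcal G$ be the class of functions $f\in\mathcal L$ such that, for each $\om$, the function $f(\om,\cdot)$
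\begin{itemize}
\item[(i)] is $K$-convex and satisfies $f(\om,y)\le K+f(\om,y')$ for $y\le y'$;
\item[(ii)] is nonincreasing on $(-\infty,z_1]$ and constant on $(-\infty,z_0]$;
\item[(iii)] is $Be^t$-Lipschitz on $(-\infty,t]$ for each $t\in\R$.
\end{itemize}
Let $f\in\mathcal G$, fix $\om$, and put $G(a):=L(\om,a)+\E_\om f(\om',a-D)$. By (i),
\[
G(a')-L(\om,a')\le K+G(a)-L(\om,a),\qquad a'\le a.
\]
For $a\ge z_2$, convexity of $L$ therefore gives $G(0)<G(a)$, and also $G(y)\le K+G(a)$ for $0\le y\le a$. Thus the restriction of actions does not change the minimum, and $Tf(\om,y)$ equals \eqref{eq:scarf}.

We check that $Tf\in\mathcal G$. For $t\ge z_0$, the function $G$ is Lipschitz on $(-\infty,t]$ with the constant $\lambda+\gamma Be^t\le Be^t$, and so is \eqref{eq:scarf}. Next, $G$ is nonincreasing on $(-\infty,z_1]$, and $G(y)\ge G(z_1)+K$ for $y\le z_0$. This gives (ii), and hence (iii) for $t<z_0$. Property (i) follows from Scarf's lemma and the form of \eqref{eq:scarf}. In particular, $T^N0\in\mathcal G$, and by backward induction the restriction does not change $v_{N,1}$.

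By Lemma~\ref{lem:std}(iii), the discounted values of the restricted MDP belong to $\mathcal G$. By (iii), $|v_\al(\om,y)-v_\al(\om,y')|\le B|e^y-e^{y'}|$. Take any $\al_n\uparrow1$, and set $m_n(\om):=v_{\al_n}(\om,z_0)-K$. Then $0\le u_n\le K+Be^y$. For a large $W_0$, Assumptions~\BY\ and \ECY\ hold with $d(y,y')=W_0|e^y-e^{y'}|$. So Theorem~\ref{thm:main} applies.

Properties (i)--(iii) are preserved by finite pointwise upper limits and by adding functions of $\om$. Hence the solution $u$, which is the limit of the iterations \eqref{eq:iter}, belongs to $\mathcal G$. Apply Scarf's lemma to the function $G$ built from $u$. The thresholds are Borel, since
\[
\{S\le t\}=\Big\{\inf_{a\le t}G=\inf G\Big\},\qquad\{s\le t\}=\Big\{\inf_{a\le t}G\le K+\inf G\Big\}.
\]
Also $S<z_2$. Thus the $(s,S)$ policy $\phi$ is admissible and satisfies \eqref{eq:ACOE} and \eqref{eq:regret}. This proves the corollary for $\kappa=0$.

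For $\kappa>0$, the additional cost over $N$ periods is $\kappa(y_N-y+\sum_{t<N}D_t)$, where $D_t$ is the demand in period $t$. Only the term $\kappa y_N$ depends on the policy, and $y_N\le\max\{y,z_2\}$ under $\phi$. Since $H$ grows at least linearly, there are an integer $j\ge1$ and a constant $C'$ with $L(\om,a)\ge\kappa|a|/j-C'$. Let $N\ge j$, and let $\pi$ have a finite $N$-step cost. For $N-j\le t<N$ we have $\E_x^\pi a_t\le\E_x^\pi y_N+j\bar D$. Hence
\[
\E_x^\pi\Big[\kappa y_N+\sum_{t=N-j}^{N-1}L(\om_t,a_t)\Big]\ge-j(\kappa\bar D+C').
\]
Apply the lower bound in \eqref{eq:regret} to the first $N-j$ periods under $\pi$, and the upper bound to $N$ periods under $\phi$. Since $\rho$ is bounded, $v^\phi_{N,1}(x)-v^\pi_{N,1}(x)$ is bounded above uniformly in $N$ and $\pi$.
\end{proof}

\end{document}
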